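\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\cmp}[2]{#1^{(#2)}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Gradient Descent Can Diverge at Every Learning Rate on Weighted Symmetric Rank-One Completion:\\ The Critical Decay Exponent}
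\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the gradient is only locally Lipschitz continuous, gradient descent (GD) with diminishing step sizes can drive the objective to infinity. Patel and Berahas showed this with an objective built around one schedule and one initial point. We show that it happens on a standard data science model, from a random initial point, however small the learning rate. For every $\gamma<1/2$, every $\delta>0$, and every absolutely continuous initial distribution in a dimension determined by $\gamma$, we construct a weighted, symmetric, rank-one matrix completion problem with the following property. For every nonincreasing schedule that never decays faster than $k^{-\gamma}$, including every constant step size, the loss along GD in exact arithmetic tends to infinity with probability at least $1-\delta$. On the same problem, gradient flow drives the loss to its unattained infimum of zero with probability at least $1-\delta$. The exponent is sharp: step sizes $c/\sqrt{k}$ with $c$ small decrease the loss on every such problem. For tensors of order $L\ge 3$, with positive initial points in the divergence statement, the critical exponent is exactly $1-1/L$.
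\end{abstract}

\section{Introduction}\label{sec-intro}

Gradient descent with step sizes fixed in advance is a basic tool of data science, and it comes with a rule of practice: if the loss explodes, lower the learning rate and try again. For an objective that is bounded below and has a globally Lipschitz continuous gradient, this rule is a theorem \cite{bertsekas}. Many objectives in data science, however, have gradients that are only locally Lipschitz continuous. In that setting, Patel and Berahas \cite{pb} showed that gradient descent with diminishing step sizes behaves well if its iterates stay bounded. They also showed that unbounded iterates can undergo \emph{catastrophic divergence}, in which the objective tends to infinity.

Their example leaves the practical question open, for two reasons. First, the objective is assembled piece by piece and is not presented as the loss of a model. Second, it is fitted to one schedule and one initial point, so it does not say whether a smaller learning rate or a random start removes the problem. A quartic loss certainly explodes if the first step is too long. The question is whether a fixed data science problem can explode \emph{however short the steps are}, and, if so, how fast the steps must decay to prevent it.

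We answer both parts for weighted symmetric rank-one completion of matrices and tensors. Our contributions are as follows.
\begin{enumerate}
\item We construct a completion problem on which gradient descent diverges catastrophically at every learning rate (Theorem~\ref{thm-main}). For instance, there is a weighted $3\times3$ problem with four observed entries such that, for each constant step size, the loss tends to infinity from a standard Gaussian initial point with probability at least $0.99$.
\item We determine the critical rate of decay. For tensors of order $L$, the step sizes $c(k+1)^{-\gamma}$ with $c$ small keep the loss bounded on every problem if and only if $\gamma\ge1-1/L$ (Corollary~\ref{cor-threshold}). Sufficiency is a short argument of a known type; necessity is our contribution. For matrices the threshold is $1/2$, an exponent usually associated with stochastic gradients, although no noise is present here.
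\item We show that gradient flow does not predict the outcome. On our problems, with high probability, the flow drives the loss to zero, and so does gradient descent with small steps that decay at the critical rate.
\item We give a proof that follows the iterates from initialization through the edge of stability without assumptions on the trajectory. It combines an invariant valley at infinity, a delayed loss of stability, and a volume estimate from B\'ezout's theorem.
\end{enumerate}

\begin{tcolorbox}[colback=white]
On weighted symmetric rank-one completion problems of order $L$, lowering the learning rate of a power-law schedule is a reliable cure for divergence exactly when the decay exponent is at least $1-1/L$.
\end{tcolorbox}

The divergence result is a worst-case statement. The weights are very unequal, and they depend on the initial distribution and on the failure probability. For $L\ge3$ we take the initial point in the positive orthant. The iteration is carried out in exact arithmetic, and the proof uses this.

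The paper is organized as follows. Section~\ref{sec-gd} specifies the problems and schedules and discusses earlier work. Section~\ref{sec-conv} treats schedules that decay at least at the critical rate. Section~\ref{sec-div} states and proves the divergence theorem, and Section~\ref{sec-conc} lists open questions. Appendix~\ref{app-entrance} analyzes the initial phase of the iteration.

\section{Gradient Descent}\label{sec-gd}

We first describe the objectives and the step sizes, and then place our results in the literature. Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, and $L\ge2$ is an integer.

\subsection{Optimization Problem}

We minimize $F:\R^p\to\R$ under the following assumption.

\begin{assumption}\label{ass-poly}
$F=\frac12\sum_i r_i^2$ for finitely many polynomials $r_i$ of degree at most $L$.
\end{assumption}

Such an objective is bounded below and has a locally Lipschitz continuous gradient, so it meets the assumptions of \cite{pb}. Our counterexamples lie in a much smaller class. We write $\cmp{x}{i}$ for the $i$th coordinate of $x$.

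\begin{definition}
A \emph{completion problem of order $L$} is an objective
\[
F(x)=\frac12\sum_{I=(i_1,\dots,i_L)\in\Omega}W_I\bigl(\cmp{x}{i_1}\cdots\cmp{x}{i_L}-Y_I\bigr)^2,
\]
where $\Omega$ is a set of tuples with $1\le i_1\le\dots\le i_L\le p$, the $Y_I$ are observed entries, and the $W_I>0$ are weights.
\end{definition}

For $L=2$, this is the weighted least squares fit of $xx^\intercal$ to a partially observed symmetric matrix; see \cite{srebro,ge} for weighted and symmetric factorized formulations.

\subsection{Gradient Descent with Pre-Scheduled Step Sizes}

Given $x_0\in\R^p$ and symmetric positive definite matrices $M_k$, the iterates are
\begin{equation}\label{eq-gd}
x_{k+1}=x_k-M_k\nabla F(x_k).
\end{equation}
We compare two kinds of schedule.

\begin{property}[fast decay, with scale $c>0$]\label{prop-fast}
$\lambda_{\max}(M_k)\le c\,(k+1)^{-(1-1/L)}$ for all $k\ge0$.
\end{property}

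\begin{property}[slow decay, with exponent $0\le\gamma<1$]\label{prop-slow}
$M_k=\alpha_kI$, where $\alpha_k>0$ is nonincreasing and $(k+1)^\gamma\alpha_k$ is nondecreasing.
\end{property}

Property~\ref{prop-slow} puts no restriction on the learning rate $\alpha_0$. It covers $\alpha_k=c(k+r)^{-\gamma'}$ for all $c>0$, $r\ge1$ and $\gamma'\in[0,\gamma]$. When $\gamma'>0$, these schedules satisfy all the step size conditions of \cite{pb}. For scalar steps we set $S_k=\sum_{i<k}\alpha_i$. Under Property~\ref{prop-slow}, $\alpha_k\le\alpha_i\le\alpha_k\bigl(\frac{k+1}{i+1}\bigr)^\gamma$ for $i\le k$. Hence $\alpha_{k+1}\ge\alpha_k/2$ for all $k$, and
\begin{equation}\label{eq-schedule}
0\le\log\frac{\alpha_k}{\alpha_{k+1}}\le\frac{\gamma}{k+1},\qquad
\frac{1-\gamma}{k+1}\le\frac{\alpha_k}{S_k}\le\frac1k\qquad(k\ge1).
\end{equation}

\subsection{Related Analysis Approaches in the Literature}

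One line of work constructs objectives on which a given method fails. The construction of \cite[\S4]{pb} was extended by Varner and Patel \cite{vp24,vp25} to many methods that do not evaluate the objective. In these examples, the function is fitted to the points that one run will visit. Here one polynomial must defeat a whole family of schedules on a set of large probability.

A second line of work proves stability. Josz \cite{josz} showed that, for a definable objective with locally Lipschitz gradient and bounded gradient flow trajectories, all sufficiently small steps give bounded iterates. Regularization can also enforce boundedness \cite{nguegnang}. Our examples must therefore have unbounded trajectories. It is well known that low-rank problems can have an unattained infimum \cite{desilva,gillis} and that gradient flow can then escape to infinity \cite{razin}, but this alone does not make the loss increase. Mu and Klabjan \cite{mu} allow unbounded iterates by taking steps inversely proportional to a polynomial of degree $2L-2$ in the norm of the iterate, and by bounding the growth of that norm. Section~\ref{sec-conv} is an argument of the same kind for pre-scheduled steps.

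A third line of work concerns the \emph{edge of stability}, where the largest Hessian eigenvalue reaches $2/\alpha_k$ \cite{cohen}. The resulting oscillation tends to push the curvature back down \cite{damian}, and its fate depends on the type of the period-doubling bifurcation \cite{gan}. To defeat this self-stabilization we use \emph{delayed loss of stability}, a phenomenon analyzed by Neishtadt \cite{neishtadt} and, for period doubling, by Baesens \cite{baesens}. Itin \cite{itin} studies this delay for optimizers, and Gao et al.\ \cite{gao} prove delayed loss spikes for batch-normalized linear models. The delay mechanism is thus not new. We are not aware of earlier work that derives from it divergence at all learning rates on a fixed problem, or a sharp decay exponent.

\section{Global Convergence Analysis}\label{sec-conv}

As long as the objective decreases, the iterates grow at most like the square root of the sum of the step sizes. Under fast decay, the curvature then cannot outgrow the reciprocal of the step size.

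\begin{proposition}\label{res-safe}
Let $F$ satisfy Assumption~\ref{ass-poly} and let $R>0$. There is $c>0$ such that, if $\norm{x_0}\le R$ and Property~\ref{prop-fast} holds with scale $c$, then for all $k$,
\begin{align}
F(x_{k+1})&\le F(x_k)-\tfrac12\nabla F(x_k)^\intercal M_k\nabla F(x_k),\label{eq-descent}\\
\norm{x_k-x_0}^2&\le2F(x_0)\sum_{i<k}\lambda_{\max}(M_i).\label{eq-growth}
\end{align}
In particular, $F(x_k)$ converges, and $\liminf_k\norm{\nabla F(x_k)}=0$ if $\sum_k\lambda_{\min}(M_k)=\infty$.
\end{proposition}

\begin{proof}
Let $c\le1$, and let $C$ denote constants that depend only on $F$ and $R$. We have $\norm{\nabla F(x)}\le C\sqrt{F(x)}(1+\norm x)^{L-1}$ and $\norm{\nabla^2F(x)}\le C(1+\norm x)^{2L-2}$. Moreover,
\begin{equation}\label{eq-step}
\norm{x_{i+1}-x_i}^2\le\lambda_{\max}(M_i)\,\nabla F(x_i)^\intercal M_i\nabla F(x_i).
\end{equation}
Suppose that \eqref{eq-descent} holds at all indices below $k$. Then \eqref{eq-step} and the Cauchy--Schwarz inequality give \eqref{eq-growth}, so $1+\norm{x_k}\le C(k+1)^{1/(2L)}$. It follows that $\norm{x_{k+1}-x_k}\le C$. On the segment from $x_k$ to $x_{k+1}$ we thus have $\lambda_{\max}(M_k)\norm{\nabla^2F}\le Cc$. If $Cc\le1$, Taylor's theorem and \eqref{eq-step} give \eqref{eq-descent} at $k$. The last statement follows by summing \eqref{eq-descent}.
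\end{proof}

\section{The Divergence Regime}\label{sec-div}

Our main result shows that the exponent in Property~\ref{prop-fast} cannot be lowered.

\begin{theorem}\label{thm-main}
Let $L\ge2$, $m\ge1$, $p=2m+1$, and
\begin{equation}\label{eq-gamma}
0\le\gamma<\Bigl(1-\frac1L\Bigr)\Bigl(1-\frac1{Lm}\Bigr).
\end{equation}
Let $\delta>0$, and let $x_0$ have an absolutely continuous distribution $\mu$ on $\R^p$. If $L\ge3$, assume that $\mu$ is concentrated on $(0,\infty)^p$. Then there is a completion problem $F$ of order $L$ on $\R^p$, with $p+1$ observed entries, each equal to $0$ or $1$, for which the following hold.
\begin{enumerate}
\item For each schedule with Property~\ref{prop-slow} and exponent $\gamma$, with probability at least $1-\delta$, $F(x_k)\to\infty$ and $\norm{\nabla F(x_k)}\to\infty$.
\item With probability at least $1-\delta$, $F$ tends to $0$ along the gradient flow from $x_0$.
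\item There is $c>0$ such that, for each nonsummable scalar schedule with Property~\ref{prop-fast} and scale $c$, $F(x_k)\to0$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-threshold}
For $\gamma\ge0$ and $M_k=c(k+1)^{-\gamma}I$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\gamma\ge1-1/L$.
\item[(b)] For every $F$ satisfying Assumption~\ref{ass-poly} and every $x_0$, the sequence $F(x_k)$ is nonincreasing for all sufficiently small $c$.
\item[(c)] For every completion problem of order $L$ and almost every $x_0$, the sequence $F(x_k)$ is bounded for all sufficiently small $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{res-safe} shows that (a) implies (b), and (b) implies (c). If (a) fails, then \eqref{eq-gamma} holds for large $m$; take $F$ from Theorem~\ref{thm-main} with $\delta=1/2$. Under (c), dominated convergence would make the probability of $F(x_k)\to\infty$ tend to $0$ along $c=1/n$. This contradicts the theorem.
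\end{proof}

The proof of Theorem~\ref{thm-main} has four steps.
\begin{enumerate}
\item We build a valley that leads to infinity. Along it, the curvature in one additional coordinate $z$ grows faster than the step sizes decay.
\item While the steps are stable, $z$ becomes exponentially small. It therefore cannot affect the other coordinates until the curvature exceeds the stability threshold by a fixed factor.
\item Outside a small set of initial points, $z$ recovers while the other coordinates are still stable.
\item Once it recovers, $z$ explodes before it can reduce the curvature.
\end{enumerate}

\subsection{Construction of the Objective Function}

Write $x=(u,z)$ with $u=(\cmp b1,\cmp a1,\dots,\cmp bm,\cmp am)$ and $z\in\R$. Abbreviate $a=\cmp am$, write $u=(v,a)$, and let $e_a$ be the last coordinate vector of $\R^{2m}$. With the convention $\cmp a0=\cmp b1$, define the monomials of degree $L$
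\[
P_i=\cmp ai(\cmp bi)^{L-1},\qquad Q_i=\cmp a{i-1}(\cmp bi)^{L-1},\qquad i=1,\dots,m.
\]
For positive weights $\omega,A,B$, which will be chosen in this order, let
\begin{equation}\label{eq-objective}
H(u)=\frac12\sum_{i=1}^m(P_i-1)^2+\frac\omega2\sum_{i=1}^mQ_i^2,\qquad
F(u,z)=H(u)+\frac A2a^{2L-2}z^2+\frac B{2L}z^{2L}.
\end{equation}
This is a completion problem of order $L$ with $2m+2$ observed entries.

\begin{example}
For $L=2$ and $m=1$, which covers every $\gamma<1/4$, we have $x=(b,a,z)$ and
\[
Y=\begin{bmatrix}0&1&?\\1&?&0\\?&0&0\end{bmatrix},\qquad
F=\frac12(ab-1)^2+\frac\omega2b^4+\frac A2a^2z^2+\frac B4z^4.
\]
\end{example}

Let $\chi_1=1-1/L$ and $\chi_i=1$ for $i\ge2$. Set
\[
\eta=\frac{2}{\sum_i\chi_i}=\frac2{m-1/L}\le4,\qquad\beta=\frac{(2L-2)(1-\gamma)}{2+\eta}-\gamma.
\]
Condition \eqref{eq-gamma} is equivalent to $\beta>0$. Fix $0<\epsilon\le1/10$ with
\begin{equation}\label{eq-eps}
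\frac{1-3\epsilon}{1+3\epsilon}\cdot\frac{(2L-2)(1-\gamma)}{2+\eta}-\gamma>\frac\beta2.
\end{equation}
From now on, $C$ denotes positive constants that depend only on $L,m,\gamma,\omega$. We write $X=(1\pm\epsilon)X'$ for $(1-\epsilon)X'\le X\le(1+\epsilon)X'$.

\subsection{Properties of the Objective Function}

On the positive orthant, $P_i/Q_i=\cmp ai/\cmp a{i-1}$ and $Q_1=(\cmp b1)^L$. Hence these monomials determine $u$, and
\begin{equation}\label{eq-a}
a=\prod_{i=1}^mP_iQ_i^{-\chi_i}.
\end{equation}
Let $s\in\R^{2m}$ list the $\log P_i$ and then the $\log Q_i$. Then $s=J\log u$ for an invertible constant matrix $J$. By \eqref{eq-a}, $\log a=\nu^\intercal s$ with $\nu=(1,\dots,1,-\chi_1,\dots,-\chi_m)$. We can write $H=\sum_e\phi_e(s_e)$, where $\phi_e(r)$ is $\frac12(\exp r-1)^2$ for an entry of type $P$ and $\frac\omega2\exp(2r)$ for an entry of type $Q$. Let $\tau$ be the vector of the $\phi_e'(s_e)$, whose entries are $P_i(P_i-1)$ and $\omega Q_i^2$. Then
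\begin{equation}\label{eq-loggrad}
\diag(u)\nabla H=J^\intercal\tau,\qquad J^\intercal\nu=e_a.
\end{equation}
We work in the set $\D=\{u\in(0,\infty)^{2m}:H(u)\le1/32\}$, on which $3/4\le P_i\le5/4$ and $Q_i\le C\sqrt H$.

\begin{lemma}\label{res-basic}
There is $0<\epsilon_0\le1$ such that the following hold for $u\in\D$.
\begin{enumerate}
\item[(a)] $1/(Ca)\le\cmp ui\le Ca$ for all $i$, $\norm v\le CaQ_m$, and $H\le C\norm\tau$.
\item[(b)] If $|\cmp{\tilde u}i/\cmp ui-1|\le1/2$ for all $i$, then $|\partial_iH(\tilde u)|\le C/\cmp ui$ and $|\partial_i\partial_jH(\tilde u)|\le C/(\cmp ui\cmp uj)$.
\item[(c)] If $0<\alpha a^2\le\epsilon_0$, then $\alpha\norm{\nabla^2H(u)}\le1/4$. The step from $u$ to $u-\alpha\nabla H(u)$ changes each coordinate by at most a quarter of its value, changes $a$ by at most $C\alpha/a$, and does not increase $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cmp b1=Q_1^{1/L}\le C$, so $\cmp a1\ge1/C$. Also $\cmp a{i-1}=\cmp aiQ_i/P_i\le C\cmp ai$. Thus $1/C\le\cmp ai\le Ca$ for $i\ge1$, and $\cmp bi=(P_i/\cmp ai)^{1/(L-1)}$ lies between $1/(Ca)$ and $C$. It follows that $\norm v\le C\cmp a{m-1}\le CaQ_m$; for $m=1$ this uses $v=\cmp a0$. The last claim in (a) follows from $|P_i(P_i-1)|\ge(P_i-1)^2$. Part (b) holds because $H$ is a sum of monomials, each of which is bounded at $\tilde u$. Part (c) follows from (a), (b) and Taylor's theorem.
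\end{proof}

We next describe the floor of the valley. For small $T>0$, consider the point at which every $P_i$ equals the root $P^*$ near $1$ of $P^*(1-P^*)=T$, and $Q_i$ equals $Q_i^*=(\chi_iT/\omega)^{1/2}$. We mark quantities at this point with a star, so that $\tau^*=-T\nu$. By \eqref{eq-a}, its last coordinate satisfies
\[
Ta^\eta=\kappa(P^*)^{m\eta},\qquad\text{where }\kappa=\prod_i(\omega/\chi_i)^{\eta\chi_i/2}.
\]
Thus $d\log a/d\log T=-1/\eta+O(T)$, and for large $a$ we may regard $T$ as a smooth function of $a$. Let $h(a)$ be the value of $H$ at the floor point. Since $h'(a)=-T\nu^\intercal ds^*/da$, we have for large $a$
\begin{equation}\label{eq-floor}
Ta^\eta\to\kappa,\qquad|T'|\le\frac{CT}a,\qquad h'=-\frac Ta,\qquad h=\frac T\eta+\frac m2(1-P^*)^2.
\end{equation}
Define the height above the floor by $E(u)=H(u)-h(a)$. Let $d=\tau-\tau^*$, where the floor point has the same coordinate $a$ as $u$.

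\begin{lemma}\label{res-floor}
Let $u\in\D$ with $a$ sufficiently large. Then $E\ge0$ and
\begin{equation}\label{eq-d}
|a\partial_aH+T|+\norm d\le CaQ_m\norm{\nabla_vH}.
\end{equation}
Suppose also that $1/2\le Q_i/Q_i^*\le2$ for all $i$, which is the case whenever $E\le T^2$. Then
\begin{equation}\label{eq-E}
|a\partial_aH+T|\le C\sqrt E,\qquad|\partial_aE|\le C\sqrt T\norm{\nabla_vH},\qquad E\le Ca^2\norm{\nabla_vH}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=s-s^*$. Since $\nu^\intercal\Delta=0$ and $\tau^*=-T\nu$,
\[
E=\sum_eE_e,\qquad E_e=\phi_e(s_e)-\phi_e(s_e^*)-\phi_e'(s_e^*)\Delta_e.
\]
Between $s_e$ and $s_e^*$, we have $\phi_e''=2P^2-P\in[3/8,15/8]$ for type $P$, and $\phi_e''=2\omega Q^2>0$ for type $Q$. Hence $E_e\ge0$, and $d_e$ has the sign of $\Delta_e$.

Put $q=a\partial_aH+T$ and $y=(\diag(v)\nabla_vH,0)$. By \eqref{eq-loggrad}, $J^\intercal d=qe_a+y$, so $d=q\nu+J^{-\intercal}y$. Every entry of $\nu$ has modulus at least $1/2$. If $|q|>2\norm{J^{-\intercal}y}$, then all $\nu_ed_e$, and hence all $\nu_e\Delta_e$, have the strict sign of $q$. This contradicts $\nu^\intercal\Delta=0$. Therefore $|q|+\norm d\le C\norm y$, and Lemma~\ref{res-basic}(a) gives \eqref{eq-d}.

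For type $Q$, $E_e=\frac12\chi_iT(\exp(2\Delta_e)-1-2\Delta_e)$. So $E\le T^2$ implies the condition on $Q_i/Q_i^*$ when $T$ is small. Under that condition, $T/C\le\phi_e''\le C$ between $s_e$ and $s_e^*$ for all $e$, which gives $\norm d^2/C\le E\le C\norm d^2/T$. Now \eqref{eq-E} follows from $|q|\le C\norm d$, $\partial_aE=q/a$, $Q_m\le C\sqrt T$ and \eqref{eq-d}.
\end{proof}

We define the \emph{valley} as
\[
\V=\{u\in\D:a>a_*,\ E<\epsilon_1^2T^2\}.
\]
By \eqref{eq-floor} and \eqref{eq-E}, we can fix $0<\epsilon_1<1$ so that, for all large $a_*$,
\begin{equation}\label{eq-slope}
H<1/64\quad\text{and}\quad-\partial_aH=(1\pm\epsilon)\kappa a^{-1-\eta}\qquad\text{on }\V.
\end{equation}
In particular, $\V$ is open. We also require $a_*\ge2$ and $a_*^2\ge4(L+1)\kappa$. The next lemma shows that the valley traps both the flow and slightly perturbed gradient steps.

\begin{lemma}\label{res-invariant}
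If $\epsilon_0$ is small enough and $a_*$ is large enough, then $\V$ is forward invariant under the gradient flow of $H$. Moreover, let $u\in\V$, $0<\alpha a^2\le\epsilon_0$ and $0\le\xi\le\epsilon\kappa a^{-1-\eta}$. Then $u_+=u-\alpha(\nabla H(u)+\xi e_a)$ lies in $\V$, and
\[
a_+^{2+\eta}-a^{2+\eta}=(1\pm3\epsilon)(2+\eta)\kappa\alpha.
\]
\end{lemma}

\begin{proof}
By \eqref{eq-slope}, $a_+-a=(1\pm2\epsilon)\kappa\alpha a^{-1-\eta}$. The relative change of $a$ is at most $Ca_*^{-4}$, which gives the displayed formula. Let $g=\norm{\nabla_vH(u)}$. The Hessian bound of Lemma~\ref{res-basic}(b) also holds for $E$ on the segment from $u$ to $u_+$, by \eqref{eq-floor}. Taylor's theorem and \eqref{eq-E} give
\[
E(u_+)\le E-\alpha g^2+C\alpha\frac{T^{3/2}}ag+C\alpha^2\Bigl(a^2g^2+\frac{T^2}{a^4}\Bigr).
\]
Since $\eta\le4$, we have $\alpha/a^2\le a^{-4}\le CT$. For small $\epsilon_0$, Young's inequality bounds the right side by $E-\alpha g^2/2+C\alpha T^3/a^2$. By \eqref{eq-E} and \eqref{eq-floor}, there is then $C_0\ge1$, independent of $a_*$, such that
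\[
E(u_+)\le\Bigl(1-\frac\alpha{C_0a^2}\Bigr)E+C_0\frac{\alpha T^3}{a^2},\qquad T(a_+)^2\ge T^2-C_0\frac{\alpha T^3}{a^2}.
\]
Take $a_*$ so large that $T<\epsilon_1^2/(2C_0^2)$. Then $E(u_+)<\epsilon_1^2T(a_+)^2$. For large $a_*$ this also gives $H(u_+)\le1/32$, so $u_+\in\V$.

Along the flow in $\V$, $a$ increases and $H$ decreases. The same estimates, without the second-order term, give $dE/dt\le(-E/C_0+C_0T^3)/a^2$ and $d(T^2)/dt\ge-C_0T^3/a^2$. Hence $E-\epsilon_1^2T^2$ has a negative derivative wherever it vanishes, and the flow cannot leave $\V$.
\end{proof}

We fix $\epsilon_0$ and $a_*$ accordingly. The valley also attracts the flow.

\begin{lemma}\label{res-flow}
Let $u(t)$ be the gradient flow of $H$ from a point of $\D$. For all large $t$, $u(t)\in\V$ and $a(t)^{2+\eta}=(1\pm2\epsilon)(2+\eta)\kappa t$.
\end{lemma}

\begin{proof}
Here $C'$ denotes constants that may depend on the trajectory. The flow stays in $\D$, because $H$ decreases and no coordinate vanishes while all $P_i\ge3/4$. The Cauchy--Schwarz inequality gives $\norm{u(t)-u(0)}^2\le tH(u(0))$. By \eqref{eq-loggrad} and Lemma~\ref{res-basic}(a), $H\le C\norm u\norm{\nabla H}$. Thus $d(1/H)/dt\ge1/(C'(1+t))$. It follows that $H\to0$, and $a\to\infty$ by \eqref{eq-a}.

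Suppose that the flow never enters $\V$, so that $E\ge\epsilon_1^2T^2$ for large $t$. Let $g=\norm{\nabla_vH}$. We have $T\le\eta h\le\eta H$, and
\begin{equation}\label{eq-entry}
|a\partial_aH+T|+\norm d\le Ca\sqrt H\,g,\qquad|\eta H-T|\le C(\norm d+H^2).
\end{equation}
The first bound is \eqref{eq-d}. The second follows from $|\omega Q_i^2-\chi_iT|\le\norm d$, $|P_i-1|\le C(T+\norm d)$ and the boundedness of $d$.

If $ag/H\to0$ along a sequence of times tending to infinity, then \eqref{eq-entry} gives $\norm d=o(H)$, $T\sim\eta H$ and $Q_i/Q_i^*\to1$ along it. Then \eqref{eq-E} gives $E=o(T^2)$, which we have excluded. Hence $H/a\le C'g$ for large $t$. By \eqref{eq-entry}, $|\partial_aH+\eta H/a|\le C'\sqrt H\,g$, and so $|\partial_aH|\le C'g$. Therefore, for large $t$,
\[
\frac d{dt}\log(Ha^\eta)=-\frac{g^2+\partial_aH\,(\partial_aH+\eta H/a)}H\le-\frac{\norm{\nabla H}^2}{C'H}=\frac1{C'}\frac d{dt}\log H.
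\]
This forces $Ha^\eta\to0$, whereas $Ha^\eta\ge Ta^\eta/\eta\to\kappa/\eta$. So the flow enters $\V$. It stays there by Lemma~\ref{res-invariant}, and integrating \eqref{eq-slope} completes the proof.
\end{proof}

Let $\U$ be the open set of $u\in\R^{2m}$ from which the gradient flow of $H$ reaches $\{H<1/32\}$. The orthogonal maps $(\cmp ai,\cmp bi)\mapsto((-1)^{L-1}\cmp ai,-\cmp bi)$ preserve $H$ and $F$. A composition of them moves any given point of $\{H<1/32\}$ into $\D$. We use this symmetry to assume that such points lie in $\D$.

\begin{lemma}\label{res-basin}
For $\mu$ as in Theorem~\ref{thm-main}, $\mu(\U\times\R)\to1$ as $\omega\downarrow0$.
\end{lemma}

\begin{proof}
For $\omega=0$, the flow splits into $m$ planar flows with $dP_i/dt=(1-P_i)\norm{\nabla P_i}^2$. If $P_i>0$, then
\[
\norm{\nabla P_i}^2=(\cmp bi)^{2L-2}+(L-1)^2P_i^2/(\cmp bi)^2\ge\min\{1,P_i^2\},
\]
so $P_i\to1$. If $L=2$, then as long as $P_i\le0$, $|\cmp ai+\cmp bi|$ grows at exponential rate at least $1$ and $|\cmp ai-\cmp bi|$ does not increase. Thus $P_i$ becomes positive unless $\cmp ai+\cmp bi=0$. In both cases, for $\mu$-almost every point, the flow with $\omega=0$ reaches $\{H<1/32\}$. By continuous dependence, the same holds at that point for all small $\omega$. Fatou's lemma gives the result.
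\end{proof}

We now fix $\omega$ with $\mu(\U\times\R)>1-\delta/2$.

\subsection{Properties of Gradient Descent on the Objective Function}

Let the schedule have Property~\ref{prop-slow}, write $x_k=(u_k,z_k)$, and define
\[
\ell_k=\alpha_kAa_k^{2L-2},\qquad w_k=\alpha_kBz_k^{2L-2},\qquad\xi_k=(L-1)Aa_k^{2L-3}z_k^2.
\]
The iteration \eqref{eq-gd} becomes
\begin{equation}\label{eq-dynamics}
u_{k+1}=u_k-\alpha_k(\nabla H(u_k)+\xi_ke_a),\qquad z_{k+1}=(1-\ell_k-w_k)z_k.
\end{equation}
Thus $\ell_k$ is the step size times the curvature across the hyperplane $z=0$, and $\ell_k=2$ is the edge of stability. A large value of $w_k$ is irreversible.

\begin{lemma}\label{res-escape}
If $w_k\ge4$ for some $k$, then $F(x_k)\to\infty$ and $\norm{\nabla F(x_k)}\to\infty$.
\end{lemma}

\begin{proof}
Since $\ell_k\ge0$, we get $|z_{k+1}|\ge3|z_k|$ and $w_{k+1}\ge9w_k/2\ge4$. By induction, $|z_k|\to\infty$. Finally, $F\ge Bz^{2L}/(2L)$ and $|\partial_zF|\ge B|z|^{2L-1}$.
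\end{proof}

Say that $x_0$ \emph{survives} if $w_k<4$ for all $k$. We must show that few points survive. Define
\begin{gather*}
\sigma=\frac{2^{-3L}}{10},\qquad\Gamma=3^{2/\beta},\qquad\theta=\frac\sigma{4\Gamma},\qquad\sigma_1=\frac{\min\{1,\beta\}}{32},\qquad C_1=2+(2\Gamma+1)\log\frac1{\sigma_1},\\
K=2+p+C_1+p\log(2L-1),\qquad\Lambda=2\bigl(\Gamma+2(3+K+C_1)\bigr)^{3L},
\end{gather*}
and fix $A=2\Lambda/\epsilon_0$. Only the weight $B$ remains to be chosen.

\begin{proposition}\label{res-key}
As $B\to\infty$, the $\mu$-measure of the surviving points in $\U\times\R$ tends to $0$, uniformly over all schedules with Property~\ref{prop-slow} and exponent $\gamma$.
\end{proposition}

To prove this, take any sequence of weights $B\to\infty$ and any accompanying sequence of schedules, both indexed by $n$. We suppress $n$ from the notation. It is enough to prove the conclusion along a subsequence. If $\alpha_0B\to\infty$ along a subsequence, then every point with $z_0\ne0$ eventually has $w_0\ge4$, and we are done. Otherwise, by a diagonal argument, we may assume that
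\begin{equation}\label{eq-limit}
\alpha_kB\to\bar\alpha_k<\infty\quad\text{as }n\to\infty,\text{ for each }k.
\end{equation}
In particular, $\alpha_0\to0$ and $w_k=O(z_k^{2L-2})$. We allow $\bar\alpha_k=0$, so the steps may be arbitrarily small compared with $1/B$. Let $G_k$ denote the polynomial map $x_0\mapsto x_k$. The following lemma brings the iterates into the valley; it is proved in Appendix~\ref{app-entrance}.

\begin{lemma}\label{res-entrance}
Almost every point of $\U\times\R$ is the center of a ball $\B$ for which one of the following holds.
\begin{enumerate}
\item[(a)] For large $n$, no point of $\B$ survives.
\item[(b)] There are indices $k_0=k_0(n)\to\infty$ such that, uniformly in $x_0\in\B$ and for large $n$,
\begin{gather*}
u_{k_0}\in\V,\qquad a_{k_0}^{2+\eta}=(1\pm3\epsilon)(2+\eta)\kappa S_{k_0},\qquad a_{k_0}=O(1),\qquad z_{k_0}=o(1),\\
|z_{k_0}|\ge e^{-k_0},\qquad|\det DG_{k_0}(x_0)|\ge e^{-k_0}.
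\end{gather*}
\end{enumerate}
\end{lemma}

Fix a ball of type (b). In the next five lemmas, $n$ is large and all estimates are uniform in $x_0\in\B$. Set
\[
Z_k=|a_k|^{L-1+\eta/2}|z_k|,\qquad\zeta^2=\frac{\epsilon\kappa}{(L-1)A},\qquad k_1=\inf\{k\ge k_0:Z_k>\zeta\text{ or }\ell_k>\Lambda\}.
\]
Since $Z_{k_0}=o(1)$ and $\ell_{k_0}=o(1)$, we have $k_1>k_0$. Until time $k_1$, the iterates follow the valley and $\ell_k$ grows steadily.

\begin{lemma}\label{res-drift}
The index $k_1$ is finite. For $k_0\le i\le k\le k_1$, we have $u_k\in\V$, $\norm{u_k}\le k$, and
\begin{equation}\label{eq-drift}
a_k^{2+\eta}=(1\pm3\epsilon)(2+\eta)\kappa S_k,\qquad(k/i)^{\beta/2}\le\ell_k/\ell_i\le(k/i)^{3L}.
\end{equation}
For $k_0\le k<k_1$,
\begin{equation}\label{eq-Z}
Z_{k+1}\le|1-\ell_k-w_k|\exp\bigl(\min\{\ell_k/2,\ (L+1)/k\}\bigr)Z_k.
\end{equation}
\end{lemma}

\begin{proof}
If $k_0\le k<k_1$ and $u_k\in\V$, then $\alpha_ka_k^2\le\ell_k/A\le\epsilon_0$ and $0\le\xi_k\le\epsilon\kappa a_k^{-1-\eta}$. So Lemma~\ref{res-invariant} and induction give $u_k\in\V$ and the first part of \eqref{eq-drift}. In particular, $\norm{u_k}\le Ca_k\le C\sqrt{k\alpha_0}\le k$. Also,
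\[
\log\frac{a_{k+1}}{a_k}=\frac1{2+\eta}\log\Bigl(1+r_k\frac{\alpha_k}{S_k}\Bigr),\qquad\frac{1-3\epsilon}{1+3\epsilon}\le r_k\le2.
\]
By \eqref{eq-schedule}, this is at most $1/k$. Since $k_0\to\infty$, \eqref{eq-schedule} and \eqref{eq-eps} give $\beta/(2k)\le\log(\ell_{k+1}/\ell_k)\le2L/k$. Summation proves the second part of \eqref{eq-drift} and shows that $k_1<\infty$. Finally, Lemma~\ref{res-invariant} and the choice of $a_*$ give
\[
\log\frac{a_{k+1}}{a_k}\le\frac{2\kappa\alpha_k}{a_*^2}\le\frac{\ell_k}{2(L+1)}.
\]
As $L-1+\eta/2\le L+1$, we obtain \eqref{eq-Z}.
\end{proof}

Let $N$ be the first index $k\ge k_0$ with $\ell_k\ge1$, and let $N'$ be the first with $\ell_k>2+\theta$. The next lemma expresses the delay: $z$ is still exponentially small after the edge of stability has been passed by the fixed margin $\theta$.

\begin{lemma}\label{res-delay}
We have $2k_0\le N<N'<k_1$, and $\ell_{N-1},\ell_N=1+o(1)$. Moreover, $Z_k\le Z_{k_0}$ for $k_0\le k\le N'$, and $Z_k\le e^{-\sigma N/2}Z_{k_0}$ for $3N/4\le k\le N'$.
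\end{lemma}

\begin{proof}
Whenever $u_k\in\V$ and $Z_k\le Z_{k_0}$, we have $z_k=o(1)$ and $w_k=o(1)$. If also $\ell_k<1$, then $|1-\ell_k-w_k|\le\max\{1-\ell_k,w_k\}\le e^{-\ell_k}$, and \eqref{eq-Z} gives $Z_{k+1}\le e^{-\ell_k/2}Z_k$. By induction, $N\le k_1$. By \eqref{eq-drift}, $\ell_{N-1}$ and $\ell_N$ are $1+o(1)$, and $N/k_0\to\infty$ because $\ell_{k_0}=o(1)$.

For $N/2\le k<N$, \eqref{eq-drift} gives $\ell_k\ge2^{-3L}$. At least $N/5$ of these indices are below $3N/4$. Hence $Z_k\le e^{-\sigma N}Z_{k_0}$ for $3N/4\le k\le N$.

Now let $N\le k\le k_1$ with $\ell_k\le2+\theta$ and $Z_k\le Z_{k_0}$. Then $k<k_1$, and $k\le\Gamma N$ by \eqref{eq-drift}. By \eqref{eq-Z},
\[
Z_{k+1}\le(1+\theta+o(1))Z_k\le e^{2\theta}Z_k.
\]
There are at most $\Gamma N$ such steps, and $2\theta\Gamma=\sigma/2$. Induction gives $N'\le k_1$ and the stated bounds on $Z_k$. Since $\ell_{N'}\le3$ and $Z_{N'}\le\zeta$, we have $N'<k_1$.
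\end{proof}

The opposite danger is that the multiplier in \eqref{eq-dynamics} nearly vanishes as $\ell_k$ crosses $1$, so that $z$ cannot recover in time. Let $j\in\{N-1,N\}$ minimize $|\log\ell_j|$, with $j=N$ in case of a tie. Call $x_0$ \emph{resonant} if
\[
|1-\ell_j-w_j|<e^{-Kj}.
\]
No other index causes trouble. Indeed, let $k_0\le k\le k_1$ with $k\ne j$. By monotonicity $|\log\ell_k|\ge|\log\ell_j|$, so \eqref{eq-drift} gives $|\log\ell_k|\ge\frac\beta4|\log(k/j)|$. It follows that
\[
|1-\ell_k|\ge2\rho_k,\qquad\text{where }\rho_k=\sigma_1\min\{1,|k-j|/j\}.
\]
We have $\rho_k\ge\sigma_1/5$ for $k<3N/4$, and $\rho_k\ge\sigma_1/j$ for all $k\neq j$. Lemma~\ref{res-delay} therefore yields
\begin{equation}\label{eq-negligible}
w_k+z_k^2=o(\rho_k)\qquad(k_0\le k\le N',\ k\ne j).
\end{equation}
For $N'\le k\le k_1$, the multiplier has modulus at least $1$. Hence
\begin{equation}\label{eq-product}
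|1-\ell_k-w_k|\ge\rho_k\quad(k_0\le k\le k_1,\ k\ne j),\qquad
\prod_{\substack{0\le k\le\Gamma N\\k\ne j}}\rho_k\ge\sigma_1^{\Gamma N+1}\Bigl(\frac{j!}{j^j}\Bigr)^2\ge e^{-C_1j}.
\end{equation}
As $\rho_k\le1$, the last bound also holds for every subproduct.

\begin{lemma}\label{res-resonant}
The volume of the resonant points in $\B$ tends to $0$.
\end{lemma}

\begin{proof}
For $k_0\le k<j$, the Jacobian matrix of the $k$th step is
\[
\begin{bmatrix}I-\alpha_k\nabla^2H(u_k)-(L-1)(2L-3)\ell_k(z_k/a_k)^2e_ae_a^\intercal&-(2L-2)\ell_k(z_k/a_k)e_a\\-(2L-2)\ell_k(z_k/a_k)e_a^\intercal&1-\ell_k-(2L-1)w_k\end{bmatrix}.
\]
By Lemma~\ref{res-basic}(c), the upper left block is within $1/2$ of the identity. Its Schur complement is $1-\ell_k+O(w_k+z_k^2)$. By \eqref{eq-negligible}, the determinant has modulus at least $2^{-p}\rho_k$. Lemma~\ref{res-entrance} and \eqref{eq-product} then give
\[
|\det DG_j(x_0)|\ge e^{-(1+p+C_1)j}.
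\]

Now fix an integer $j\ge k_0$, and let $\mathcal R_j$ be the set of resonant points of $\B$ with this index. The set $G_j(\mathcal R_j)$ is contained in
\[
\Sigma_j=\bigl\{x\in[-j,j]^p:\ a>0,\ \alpha_jAa^{2L-2}\ge\tfrac12,\ |1-\alpha_jAa^{2L-2}-\alpha_jBz^{2L-2}|<e^{-Kj}\bigr\}.
\]
For fixed $(v,z)$, the admissible $a$ form an interval on which $\alpha_jAa^{2L-2}$ has derivative at least $1/j$. Hence $\vol\Sigma_j\le(2j)^pe^{-Kj}$.

B\'ezout's theorem states that $p$ real polynomial equations of degree at most $D$ in $p$ unknowns have at most $D^p$ solutions with nonsingular Jacobian \cite[\S11.5]{bcr}. The components of $G_j$ have degree at most $(2L-1)^j$, so each point has at most $(2L-1)^{pj}$ preimages in $\mathcal R_j$. The change of variables formula, counted with multiplicity, gives
\[
e^{-(1+p+C_1)j}\vol\mathcal R_j\le\int_{\mathcal R_j}|\det DG_j|\le(2L-1)^{pj}\vol\Sigma_j.
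\]
By the choice of $K$, $\vol\mathcal R_j\le(2j)^pe^{-j}$. The sum over $j\ge k_0$ tends to $0$.
\end{proof}

\begin{lemma}\label{res-recover}
If $x_0\in\B$ is not resonant, then $Z_{k_1}>\zeta$ and $2+\theta<\ell_{k_1}\le\Lambda$.
\end{lemma}

\begin{proof}
Lemma~\ref{res-delay} and \eqref{eq-drift} give $\ell_{k_1}>2+\theta$. Suppose that $\ell_{k_1}>\Lambda$. Since $\ell_N\le2$, \eqref{eq-drift} gives
\[
k_1\ge N(\Lambda/2)^{1/(3L)}=\Gamma N+2(3+K+C_1)N.
\]
For $\Gamma N<k<k_1$ we have $\ell_k\ge3$, so $|z_{k+1}|\ge2|z_k|$. Using $|z_{k_0}|\ge e^{-N}$, nonresonance and \eqref{eq-product}, we obtain
\[
|z_{k_1-1}|\ge e^{-(1+K+C_1)N}\,2^{k_1-2-\Gamma N}\ge e^N.
\]
This contradicts $|z_{k_1-1}|\le Z_{k_1-1}\le\zeta$. Hence $\ell_{k_1}\le\Lambda$, and $Z_{k_1}>\zeta$ by the definition of $k_1$.
\end{proof}

After time $k_1$, the oscillation of $z$ pushes $a$ down, and with it the curvature. We show that this self-stabilization is too weak to close the gap $\theta$.

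\begin{lemma}\label{res-burst}
Every surviving point of $\B$ is resonant.
\end{lemma}

\begin{proof}
Suppose that $x_0$ survives and is not resonant. Let $k_2=k_1+\lfloor k_1^{1/4}\rfloor$. We claim that
\begin{equation}\label{eq-bootstrap}
u_k\in\D\quad\text{and}\quad|\log(a_k/a_{k_1})|\le\frac\theta{16L}\qquad(k_1\le k\le k_2).
\end{equation}
Assume this up to some $k\le k_2$, and let $k_1\le i\le k$. Then $a_i\ge1$ and $\alpha_i/\alpha_{k_1}=1-o(1)$. Lemma~\ref{res-recover} gives $2+\theta/2\le\ell_i\le2\Lambda$. Hence $\alpha_ia_i^2\le\epsilon_0$ and $|z_{i+1}|\ge(1+\theta/2)|z_i|$. Summing a geometric series and using $w_k<4$,
\begin{equation}\label{eq-brake}
\sum_{i=k_1}^k\Bigl(\frac{z_i}{a_i}\Bigr)^2\le C\Bigl(\frac{z_k}{a_k}\Bigr)^2=C\Bigl(\frac{Aw_k}{B\ell_k}\Bigr)^{1/(L-1)}\le C\Bigl(\frac{2A}B\Bigr)^{1/(L-1)}=o(1).
\end{equation}
By \eqref{eq-dynamics}, the update of $u_i$ is a gradient step on $H$ followed by a decrease of $a$ by $\alpha_i\xi_i=(L-1)\ell_i(z_i/a_i)^2a_i$. By Lemma~\ref{res-basic}(b,c), all coordinates stay positive, and
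\[
H(u_{i+1})\le H(u_i)+C(z_i/a_i)^2,\qquad|\log(a_{i+1}/a_i)|\le C\alpha_i/a_i^2+C(z_i/a_i)^2.
\]
Now $\alpha_{k_1}\le a_{k_1}^{-2}$, while \eqref{eq-schedule} and \eqref{eq-drift} give $\alpha_{k_1}\le Ca_{k_1}^6/k_1$. Multiplying these bounds shows that $\alpha_i/a_i^2\le Ck_1^{-1/2}$. Summing over $i$, we find that $H(u_{k+1})\le1/64+o(1)$ and $\log(a_{k+1}/a_{k_1})=o(1)$. This proves \eqref{eq-bootstrap} by induction.

Since $Z_{k_1}>\zeta$ and $a_{k_1}\le k_1$, we now have
\[
|z_{k_2}|/a_{k_2}\ge\tfrac12\zeta\,k_1^{-L-2}(1+\theta/2)^{\lfloor k_1^{1/4}\rfloor}.
\]
The right side tends to infinity, which contradicts \eqref{eq-brake} at $k=k_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{res-key}]
By Lemmas~\ref{res-resonant} and~\ref{res-burst}, the volume of the surviving points tends to $0$ in each ball given by Lemma~\ref{res-entrance}. So does their $\mu$-measure, by absolute continuity. Countably many of these balls cover almost all of $\U\times\R$. Hence finitely many cover all but a set of arbitrarily small $\mu$-measure, and the result follows.
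\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For all large $B$, part 1 follows from Proposition~\ref{res-key}, Lemma~\ref{res-escape} and the choice of $\omega$.

For parts 2 and 3, let $\mathcal O$ be the open set of points from which the gradient flow of $F$ reaches $\{F<1/32\}$. Along this flow, $|z|$ is nonincreasing and $z(t)^{2L-2}\le1/(Bt)$. Fix $x_0\in\U\times\R$ and let $B\to\infty$. By Gr\"onwall's inequality, $u(t)$ converges on bounded time intervals to the flow of $H$. For fixed $t>0$, the last two terms of $F$ in \eqref{eq-objective} tend to $0$. Hence $x_0\in\mathcal O$ for all large $B$. By Fatou's lemma, we can fix $B$ such that part 1 holds and $\mu(\mathcal O)>1-\delta$.

Let $C'$ denote constants that may also depend on $B$ and $x_0$. On $\{F<1/32\}$,
\begin{equation}\label{eq-loj}
F\le C'\norm x\norm{\nabla F}.
\end{equation}
Indeed, $z\partial_zF=Aa^{2L-2}z^2+Bz^{2L}$ bounds the last two terms of $F$. Also $H\le C\norm\tau$, and $J^\intercal\tau=\diag(u)\nabla_uF-(L-1)Aa^{2L-2}z^2e_a$. Along the flow, $\norm{x(t)}^2\le C'(1+t)$. So for $x_0\in\mathcal O$, \eqref{eq-loj} eventually gives $dF/dt\le-F^2/(C'(1+t))$, which proves part 2.

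Finally, choose a compact subset of $\mathcal O$ of measure at least $1-\delta$. The flows from this set lie in $\{F<1/32\}$ at a common time. If $c$ is small, the convergence of Euler's method shows that the iterates also reach this set, and Proposition~\ref{res-safe} applies. From then on, \eqref{eq-descent}, \eqref{eq-growth} and \eqref{eq-loj} give
\[
F(x_{k+1})\le F(x_k)-\frac{\alpha_kF(x_k)^2}{C'(1+S_k)}.
\]
Since $S_k\to\infty$, the series $\sum_k\alpha_k/(1+S_k)$ diverges. Hence $F(x_k)\to0$.
\end{proof}

\section{Conclusion}\label{sec-conc}

We have shown that the catastrophic divergence identified in \cite{pb} occurs on weighted symmetric rank-one completion problems, from random initial points, at every learning rate. For power-law schedules, a small learning rate prevents it on all problems of order $L$ exactly when the decay exponent is at least $1-1/L$. Our proof leaves several questions open.
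\begin{enumerate}
\item We use $B\gg A\gg1$ and the symmetry of the factorization. Is the critical exponent the same for equal weights, for asymmetric factorizations, or for higher rank?
\item The delay requires $z$ to become exponentially small, which additive noise would prevent. Can a small amount of noise lower the critical exponent?
\item Our dimension grows as $\gamma$ approaches $1-1/L$. What is the critical exponent in a fixed dimension?
\end{enumerate}

\appendix
\section{Entrance into the Valley}\label{app-entrance}

\begin{proof}[Proof of Lemma~\ref{res-entrance}]
Let $(\bar u,\bar z_0)\in\U\times\R$ be the center of the ball. We treat a fixed number of steps first, and then a fixed interval of flow time.

\emph{The first steps.} By \eqref{eq-limit}, for fixed $k$ the map $x_k\mapsto x_{k+1}$ converges in $C^1$ on compact sets to $(u,z)\mapsto(u,f_k(z))$, where $f_k(z)=z(1-\bar\alpha_kz^{2L-2})$. Let $\bar z_{k+1}=f_k(\bar z_k)$ and $\bar w_k=\bar\alpha_k\bar z_k^{2L-2}$. Both $\bar z_k$ and $f_k'(\bar z_k)$ are nonzero polynomials in $\bar z_0$. We discard the countably many $\bar z_0$ at which one of them vanishes.

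If $\bar\alpha_0=0$, then $\bar w_k=0$ for all $k$. Otherwise,
\[
\bar w_{k+1}=q_k\bar w_k(\bar w_k-1)^{2L-2},\qquad q_k=\bar\alpha_{k+1}/\bar\alpha_k\in[1/2,1],
\]
and there are three cases.
\begin{enumerate}
\item Some $\bar w_k$ exceeds $4$. Then (a) holds for a small ball.
\item All $\bar w_k$ lie in $[2,4]$. On this interval, each step of the recursion has derivative at least $5/2$. So this happens for at most one value of $\bar w_0$, which we discard.
\item Some $\bar w_k$ is less than $2$. From then on the sequence is nonincreasing. Its limit is $0$, since otherwise the factors $(\bar w_k-1)^{2L-2}$ would stay below a constant less than $1$.
\end{enumerate}
We may therefore assume that $\bar w_{\bar k}<1/(8L)$ for some fixed $\bar k$. On a small ball and for large $n$, we then have $w_{\bar k}<1/(8L)$ and $u_{\bar k}=u_0+o(1)$. Moreover, $|z_{\bar k}|$ and $|\det DG_{\bar k}|$ lie between positive constants.

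\emph{Tracking the flow.} By Lemma~\ref{res-flow}, there is $t_0>0$ such that the flow of $H$ from $\bar u$ satisfies $u(t_0)\in\V$ and $a(t_0)^{2+\eta}=(1\pm2\epsilon)(2+\eta)\kappa t_0$. Shrink the ball so that the flows from its points lie in a compact subset of $\V$ at time $t_0$, and satisfy the same relation with $5\epsilon/2$ in place of $2\epsilon$. Let $k_0$ be the first index with $S_{k_0}\ge t_0$. Then $k_0\to\infty$ and $S_{k_0}\to t_0$.

Consider the indices $\bar k\le k\le k_0$ before $u_k$ leaves a fixed compact neighborhood of these flow segments. There $\ell_k=O(\alpha_0)=o(1)$. By induction, $w_k<1/(8L)$ and $1/2\le1-\ell_k-w_k\le1$, so $|z_k|$ is nonincreasing. Furthermore,
\[
z_{k+1}^{-(2L-2)}\ge(1+w_k)z_k^{-(2L-2)}=z_k^{-(2L-2)}+\alpha_kB,
\]
so $z_k^{2L-2}\le1/(B(S_k-S_{\bar k}))$ for $k>\bar k$. For any $r>0$, splitting the sum at $S_k-S_{\bar k}=r$ gives
\[
\sum_k\alpha_k|\xi_k|=O\bigl(r+\alpha_0+(Br)^{-1/(L-1)}\bigr).
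\]
Hence this sum is $o(1)$. Thus $u_k$ follows Euler's method for the flow of $H$, with vanishing step sizes and vanishing total perturbation. By the discrete Gr\"onwall inequality, it stays in the neighborhood up to time $k_0$, and $u_{k_0}=u(t_0)+o(1)$ uniformly. This gives the first four statements in (b).

For $\bar k\le k<k_0$, the Jacobian matrix of the $k$th step is $\diag(I,1-(2L-1)w_k)+o(1)$, whose determinant is at least $1/2$. So $|z_{k_0}|$ and $|\det DG_{k_0}|$ are both at least a positive constant times $2^{-k_0}$. This exceeds $e^{-k_0}$ for large $n$.
\end{proof}

\end{document}
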